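# The expected price of demographic parity in causal contextual bandits

Claude

*Autonomous unpublished manuscript*

A causal contextual bandit agent can satisfy demographic parity by ignoring its context. We ask how much reward it must actually give up, on average under its own Dirichlet prior. Suppose the reward depends on the action and on $m$ equally likely contexts, and let $r$ be the rank of the joint probability table of contexts and sensitive variables. For a fixed number of actions, we show that exact parity costs $\Theta((r-1)/m)$, however weak or strong the dependence is. More generally, we determine the whole performance-fairness tradeoff from the canonical correlations, with the best possible dependence on the number of actions. We also prove an exact identity: with two actions, an exponential moment of logarithmic regret plus unfairness equals a determinant. The upper bound extends to finite one-shot budgets. Finally, we bound $r$ sharply by a matching number of the causal graph.

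**KEYWORDS** causal contextual bandits, demographic parity, canonical correlations, random convex programs, Bayesian networks

## 1 Introduction

Context-dependent policies decide who receives an offer, a treatment or an interview. Even when a policy never reads a sensitive variable, its inputs may be correlated with one, so that different groups receive different actions.

Subramanian and Ravindran (2024) meet this difficulty in a bandit setting with a known causal graph, Dirichlet beliefs and a one-shot request for data. They restore demographic parity (DP) by playing the same action in every context, and they leave the performance-fairness tradeoff uncharacterized.

Their agent has a prior over reward tables, so the following question is well posed before any experiment is run: *how much should the agent expect parity to cost?* We answer it for rewards that depend directly on the contexts the policy sees. To our knowledge, this question has not been studied before.

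### 1.1 Motivating examples

A marketing team has 1,000 equally likely customer segments and five protected groups. With two campaigns, a fixed policy has expected regret above 0.14. Theorem 3.1 shows that the best policy with exact parity has expected regret at most 0.004. This bound holds for any number of campaigns, and even if the segment reveals the group.

Now suppose that the sensitive variable is a fine geographic code whose joint table with the segments has full row rank. Then only fixed policies have exact parity, however faint the correlations are. A small tolerance changes this, and Corollary 3.2 says by how much.

### 1.2 Our framework

The policy reads the main contexts, and some auxiliary contexts are sensitive. We fix the context distribution and draw the reward table from the prior. We then minimize regret plus $\lambda$ times a quadratic measure of unfairness. Exact parity is the case $\lambda=\infty$.

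### 1.3 Contributions

1. We bound the expected optimum from both sides, for every $\lambda$, by a truncated sum of eigenvalues (Section 3.1). No incoherence or conditioning assumption is needed, and no logarithm is lost.
2. We compute an exponential moment of the optimum exactly, in every dimension (Section 3.2).
3. We extend the upper bound to an agent that learns from a finite one-shot table (Section 3.3).
4. We bound the rank in terms of the causal graph. For binary variables it lies between $5^{k/3}$ and $2^k$ in almost every model, where $k$ is a matching number. Both bases are optimal (Section 3.4).

### 1.4 Related work

The cost of parity has been studied for a given distribution (Menon and Williamson, 2017; Zhao and Gordon, 2019; Divol and Gaucher, 2024) and in the minimax sense (Chzhen and Schreuder, 2022; Hou and Zhang, 2024). Golob et al. (2026) measure it for synthetic tables in which edges of a causal graph are cut. These works do not average over reward tables, and rank does not govern their bounds.

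Exact parity is also the constraint known as perfect privacy. It is known that a nonconstant mechanism exists precisely when the joint table lacks full row rank (Calmon et al., 2017; Rassouli and Gündüz, 2021). We show that the rank determines the size of the loss as well.

The closest technical result is the inequality of Dyer et al. (1986) for linear programs with random costs. Their argument yields our upper bound at $\lambda=\infty$. It does not give the bound at finite $\lambda$, the lower bound or the identity. Our proofs use integration by parts in the manner of Stein (1981). They also change variables through optimality conditions, an idea used in private learning (Chaudhuri et al., 2011) and selective inference (Tian Harris et al., 2016).

In Gaussian models, trek separation gives ranks exactly (Sullivant et al., 2010). Chen et al. (2024) relate discrete ranks to d-separation when every conditional probability distribution (CPD) has linearly independent columns. That condition fails if a variable has more parent configurations than values, and Section 3.4 does not require it.

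## 2 Methodology

### 2.1 Problem formalism

**TABLE 1** Summary of key notation.

| Notation | Meaning |
|---|---|
| $\mathcal C^A,\mathcal C^B,W$ | Main, auxiliary and sensitive contexts, with $W\subseteq\mathcal C^B$ |
| $a\in[m]$, $p_a$ | A joint value of $\mathcal C^A$ and its probability |
| $x\in[K]$, $K\ge2$ | An action |
| $\mu_{xa}$ | $\mathbb E[Y\mid do(x),a]$ |
| $\pi_{xa}$, $\pi_x$ | Probability of action $x$ in context $a$; the vector $(\pi_{xa})_a$ |
| $r$ | Rank of the matrix $(\mathbb P(a,w))$ |

#### 2.1.1 Underlying model

The contexts, the action $X$ and the binary reward $Y$ take finitely many values and factorize over a directed acyclic graph. The set $\mathcal C^A$ is ancestral, and every $p_a$ is positive. A policy therefore reads no descendant of $W$, so it is counterfactually fair (Kusner et al., 2017).

#### 2.1.2 Protocol

The agent knows the context distribution. It requests, in one shot, $N_a$ samples of each action in context $a$, and then chooses a policy. Sections 3.1 and 3.2 treat the unlimited-budget case, in which it learns $\mu$ exactly.

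#### 2.1.3 Objective

Define

$$\mathrm{Regret}(\pi)=\sum_{a,x}p_a\pi_{xa}\Big(\max_{x'}\mu_{x'a}-\mu_{xa}\Big),\qquad U(\pi)=\sum_{w,x}\mathbb P(w)\big(\mathbb P_\pi(x\mid w)-\mathbb P_\pi(x)\big)^2 .$$

DP means $U(\pi)=0$. We have $U(\pi)=\sum_x\pi_x^\top\Gamma\pi_x$, where $\Gamma$ is the $m\times m$ matrix

$$\Gamma=\sum_w\mathbb P(w)\big(\mathbb P(\cdot\mid w)-p\big)\big(\mathbb P(\cdot\mid w)-p\big)^\top .$$

The probability vectors $\mathbb P(\cdot\mid w)$ span a space of dimension $r$ and average to $p$. Hence $\Gamma$ has rank $r-1$, and $\Gamma\mathbf 1=0$. Let $\gamma_1,\dots,\gamma_{r-1}$ be its nonzero eigenvalues. For uniform $p$, $\gamma_i=\sigma_i^2/m$, where the $\sigma_i$ are the canonical correlations of $\mathcal C^A$ and $W$.

The quantities of interest are

$$\mathrm{Price}(\lambda)=\min_\pi\big[\mathrm{Regret}(\pi)+\lambda U(\pi)\big],\qquad \mathrm{Price}(\infty)=\min_{U(\pi)=0}\mathrm{Regret}(\pi).$$

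By compactness, $\mathrm{Price}(\lambda)\uparrow\mathrm{Price}(\infty)$. Bounds on expectations therefore extend from finite $\lambda$ to $\lambda=\infty$ by monotone convergence.

#### 2.1.4 Assumptions

The parents of $Y$ are $X$ and $\mathcal C^A$. Its CPD has the $\mathsf{Dir}(1,1)$ prior used by Subramanian and Ravindran (2024), so the $\mu_{xa}$ are independent and uniform on $[0,1]$. Section 3.1.4 relaxes both conditions for two actions.

Some condition on the parents is necessary. If $Y$ depends only on $X$ and $W$, a DP action is independent of every context that affects the reward. A fixed policy is then optimal among DP policies.

### 2.2 Solution approach

#### 2.2.1 Overall idea

The numbers $-\ln\mu_{xa}$ are standard exponentials. After centering within each context, the gradient of their log-density is a multiple of the centered greedy policy. Integration by parts then converts regret into a count of degrees of freedom.

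#### 2.2.2 The optimization problem

Let $c$ be an array of costs and $\Lambda$ a positive semidefinite $m\times m$ matrix. Write $z_{xa}=\pi_{xa}-1/K$ and

$$R(\pi)=\sum_{a,x}\pi_{xa}\Big(c_{xa}-\min_{x'}c_{x'a}\Big),\qquad Q(\pi)=\sum_xz_x^\top\Lambda z_x,\qquad \Phi(c,\Lambda)=\min_\pi\,(R+Q).$$

Since $\Gamma\mathbf 1=0$ and $e^{-t}$ is 1-Lipschitz on $[0,\infty)$,

$$p_{\min}\,\Phi\Big(1-\mu,\frac{\lambda\Gamma}{p_{\min}}\Big)\le\mathrm{Price}(\lambda)\le p_{\max}\,\Phi\Big(-\ln\mu,\frac{\lambda\Gamma}{p_{\max}}\Big).\tag{1}$$

Let $H=\mathbf 1^\perp\subset\mathbb R^K$. We regard $z$ as a point of $H^m$, with one block $z_a$ per context. Then $Q=\langle z,Lz\rangle$ for $L=\Lambda\otimes I_H$. The problem depends on $c$ only through its orthogonal projection $\bar c$ onto $H^m$.

When the costs are independent standard exponentials, integrating along $\mathbf 1$ in each block shows that $\bar c$ has density

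$$\varphi(v)=\prod_aK^{-1/2}\exp\Big(K\min_xv_{xa}\Big).\tag{2}$$

#### 2.2.3 Optimality conditions

Suppose $\Lambda\succ0$. The objective is strongly convex, so the minimizer $z$ is unique and Lipschitz in $\bar c$. Put $\nu=\bar c+2Lz$. The minimizer is characterized by the condition that each $\pi_{\cdot a}$ is supported on the smallest entries of $\nu_a$.

For a tuple $S=(S_a)_a$ of nonempty subsets of $[K]$, define:

- $F_S$, the set of $z$ whose policy has support exactly $S_a$ in each context $a$;
- $\mathcal N_S$, the cone of $\nu\in H^m$ with $S_a\subseteq\arg\min_x\nu_{xa}$ for all $a$;
- $T_S$, the subspace parallel to $F_S$, with inclusion map $\iota:T_S\to H^m$.

The images of the sets $F_S\times\mathcal N_S$ under

$$(z,\nu)\mapsto\bar c=\nu-2Lz\tag{3}$$

partition $H^m$. The cone $\mathcal N_S$ spans $T_S^\perp$. So the map (3) is block triangular on $T_S\oplus T_S^\perp$, and its absolute Jacobian is $\det(2\iota^\top L\iota)$.

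On the image of $F_S\times\mathcal N_S$ we have $\iota^\top(\bar c+2Lz)=0$. Hence, almost everywhere,

$$-\frac{\partial z}{\partial\bar c}=\iota(2\iota^\top L\iota)^{-1}\iota^\top\preceq(2L)^{-1}.\tag{4}$$

The inequality holds because multiplying the middle expression by $(2L)^{1/2}$ on both sides gives an orthogonal projector.

#### 2.2.4 Algorithm

After observing $s_{xa}$ successes in cell $(x,a)$, the agent forms the posterior means $\hat\mu_{xa}=(s_{xa}+1)/(N_a+2)$. It returns a minimizer $\hat\pi_\lambda$ of the program defining $\mathrm{Price}(\lambda)$, with $\hat\mu$ in place of $\mu$. This is a convex quadratic program, or a linear program when $\lambda=\infty$. The choice $\lambda=0$ is the greedy inference rule of Subramanian and Ravindran (2024).

## 3 Theoretical results

### 3.1 The performance-fairness tradeoff

**Theorem 3.1 (Price of parity).** For every context distribution and every $\lambda\in[0,\infty]$,

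$$\frac1{60\sqrt K}\sum_{i=1}^{r-1}\min(p_{\min},\lambda\gamma_i)\ \le\ \mathbb E\,\mathrm{Price}(\lambda)\ \le\ \sum_{i=1}^{r-1}\min(p_{\max},\lambda\gamma_i).$$

In particular, for equally likely contexts,

$$\frac{r-1}{60\sqrt K\,m}\le\mathbb E\,\mathrm{Price}(\infty)\le\frac{r-1}{m}.$$

For every $K$, each of the last two bounds is attained up to a universal constant.

*Proof.* We bound the two sides of (1), and then give the extremal examples.

#### 3.1.1 Upper bound

Let $c$ have independent standard exponential entries, and let $\Lambda$ have eigenvalues $\ell_i$ and orthonormal eigenvectors $u_i$. By (1), it suffices to show

$$\mathbb E\,\Phi(c,\Lambda)\le\frac{K-1}{K}\sum_i\min(1,\ell_i).\tag{5}$$

As $\Phi$ is continuous in $\Lambda$, uniformly in $c$, we may assume $\Lambda\succ0$.

Let $g\in H^m$ be the centered greedy policy, $g_{xa}=\mathbf 1[x=\arg\min_{x'}c_{x'a}]-1/K$. Optimality of $z$ gives $\langle\bar c+2Lz,\,g-z\rangle\ge0$. Also $\langle\bar c,z-g\rangle=R$. With the projectors $P_i=u_iu_i^\top\otimes I_H$, it follows that

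$$R+Q\le2\langle g,Lz\rangle-\langle z,Lz\rangle=\sum_i\ell_i\big(2\langle g,P_iz\rangle-\|P_iz\|^2\big).\tag{6}$$

We bound the expectation of the $i$th term in two ways.

First, the term is at most $\ell_i\|P_ig\|^2$. The blocks $g_a$ are independent and centered, with $\|g_a\|^2=(K-1)/K$. So its expectation is at most $\ell_i(K-1)/K$.

Second, the term is at most $2\ell_i\langle g,P_iz\rangle$. By (2), $\nabla\ln\varphi(\bar c)=Kg$ almost everywhere. The field $P_iz$ is bounded and Lipschitz, and $\varphi$ is Lipschitz with exponential decay. Integration by parts and (4) give

$$K\,\mathbb E\langle g,P_iz\rangle=-\mathbb E\operatorname{tr}\Big(P_i\frac{\partial z}{\partial\bar c}\Big)\le\operatorname{tr}\big(P_i(2L)^{-1}\big)=\frac{K-1}{2\ell_i}.$$

So the expectation is also at most $(K-1)/K$. Taking the smaller bound for each $i$ proves (5).

#### 3.1.2 Lower bound

Now let $c=1-\mu$, which has independent uniform entries, and let $\Lambda=\lambda\Gamma/p_{\min}$. Obtain $M$ from $\Lambda$ by replacing each eigenvalue $\ell_i$ with $\min(1,\ell_i)$. By (1), it suffices to show $\mathbb E\,\Phi\ge\operatorname{tr}M/(60\sqrt K)$.

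Since $\Lambda\mathbf 1=0$ and $0\preceq M\preceq\Lambda$, any vectors $y_x\in\mathbb R^m$ satisfy

$$Q\ge\sum_x\pi_x^\top M\pi_x\ge\sum_x\big(2\pi_x^\top My_x-y_x^\top My_x\big).$$

Therefore

$$\Phi\ge\sum_a\Big[\min_x\big(c_{xa}+2(My_x)_a\big)-\min_xc_{xa}\Big]-\sum_xy_x^\top My_x.\tag{7}$$

Set $\tau=K^{-1/2}$ and $\eta=\tau/10$, and choose

$$y_{xa}=\eta\,\xi(c_{xa}),\qquad\xi(t)=(1-t/\tau)_+-\tau/2.$$

The variables $\xi(c_{xa})$ are independent and centered, with variance at most $\tau/3$. So the last sum in (7) has expectation at most $K\eta^2\tau\operatorname{tr}M/3$.

Fix $a$ and write $2(My_x)_a=2\eta M_{aa}\xi(c_{xa})+Z_x$. The $Z_x$ are independent, identically distributed, centered, and independent of the costs in context $a$. Since $M^2\preceq M$, their variance $v$ is at most $4\eta^2\tau M_{aa}/3$.

Let $x^*$ be the cheapest action in context $a$, let $c^*$ be its cost, and put $\Delta_x=c_{xa}-c^*$. As $M_{aa}\le1$, the function $t+2\eta M_{aa}\xi(t)$ has slope at least $1/2$. Hence the $a$th bracket in (7) is at least

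$$2\eta M_{aa}\,\xi(c^*)+Z_{x^*}-\sum_{x\ne x^*}\big(Z_{x^*}-Z_x-\Delta_x/2\big)_+ .\tag{8}$$

For the first term, $\mathbb Ec^*=1/(K+1)$ gives

$$\mathbb E\,\xi(c^*)\ge1-\frac{\sqrt K}{K+1}-\frac1{2\sqrt K}\ge\frac16\qquad(K\ge2).$$

The second term has mean zero.

For the third term, condition on $x^*$ and $c^*$. Each other $\Delta_x$ is uniform on $[0,1-c^*]$, so $\mathbb E(u-\Delta_x/2)_+\le u_+^2/(1-c^*)$ for every real $u$. By symmetry, $\mathbb E(Z_{x^*}-Z_x)_+^2=v$. Finally, $\mathbb E[1/(1-c^*)]=K/(K-1)$. The sum in (8) thus has expectation at most $Kv$.

Substituting into (7),

$$\mathbb E\,\Phi\ge\Big(\frac\eta3-\frac53K\eta^2\tau\Big)\operatorname{tr}M=\frac{\operatorname{tr}M}{60\sqrt K}.$$

#### 3.1.3 Sharpness

The best unconstrained policy has expected reward $K/(K+1)\ge2/3$. By Hoeffding's lemma, the best fixed policy has expected reward at most $1/2+\sqrt{p_{\max}\ln K/2}$. Its expected regret is therefore at least

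$$\tfrac16-\sqrt{p_{\max}\ln K/2}.$$

If $p$ is uniform and $W$ is a copy of $\mathcal C^A$, then $r=m$ and only fixed policies have DP. For large $m$ this attains the upper bound up to a constant.

For the lower bound, take $m$ even and group the contexts into pairs. Let $W$ be uniform on $[m]$. Obtain $\mathbb P(\cdot\mid w)$ from the uniform distribution by moving the mass of $w$'s partner to $w$. Then $p$ is uniform, $r-1=m/2$, and DP says that partners have the same action distribution.

A pair $\{a,a'\}$ contributes at most $m^{-1}\min_x(c_{xa}+c_{xa'})$ to the price, where $c=1-\mu$. For $t\le2$ we have $\mathbb P(c_{xa}+c_{xa'}\le t)\ge t^2/4$. So the minimum has mean at most $\int_0^\infty e^{-Kt^2/4}dt<2/\sqrt K$. Hence $\mathbb E\,\mathrm{Price}(\infty)\le2(r-1)/(\sqrt K\,m)$. ∎

#### 3.1.4 Discussion

The theorem can be restated with a tolerance. Let $\mathcal R(\varepsilon)$ be the infimum of expected regret over rules $\mu\mapsto\pi$ with $\mathbb E\,U\le\varepsilon$. Let

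$$d(\varepsilon)=\min\Big\{\sum_it_i:\ t\in[0,1]^{r-1},\ \sum_i(1-t_i)\gamma_i\le\varepsilon\Big\}.$$

This is the number of leading eigenvalues, counted fractionally, that must be removed for the rest to sum to at most $\varepsilon$.

**Corollary 3.2 (Tolerance).** With $\kappa=1/(60\sqrt K)$, every $\varepsilon>0$ satisfies

$$\kappa\,p_{\min}\,d(\varepsilon/\kappa)\le\mathcal R(\varepsilon)\le p_{\max}\,d(\varepsilon).$$

*Proof.* The problem over rules is convex, and a fixed policy is strictly feasible. Lagrange duality gives $\mathcal R(\varepsilon)=\sup_{\lambda\ge0}[\mathbb E\,\mathrm{Price}(\lambda)-\lambda\varepsilon]$. Linear programming duality gives $d(\varepsilon)=\sup_{\lambda\ge0}[\sum_i\min(1,\lambda\gamma_i)-\lambda\varepsilon]$. Apply Theorem 3.1 and rescale $\lambda$. ∎

Thus each canonical correlation that the agent cancels costs at most the mass of one context. For a single edge $C_1\to C_0$ with $C_0$ sensitive and $|\mathsf{val}(C_0)|\le|\mathsf{val}(C_1)|$, almost every model has $r=|\mathsf{val}(C_0)|$. With uniform $C_1$ and fixed $K$, exact parity then costs on the order of $|\mathsf{val}(C_0)|/|\mathsf{val}(C_1)|$. This is the ratio by which Subramanian and Ravindran (2024) informally measure "narrowness."

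**Other priors.** Let $K=2$. Suppose the effects $e_a=\mu_{1a}-\mu_{2a}$ are independent, with symmetric log-concave densities taking the value $\rho_a$ at zero. Then the first display of Theorem 3.1 holds with $p_{\min}$ and $p_{\max}$ replaced by the smallest and largest of the numbers $p_a/(2\rho_a)$.

Indeed, $2\rho_a|e_a|$ has density at most 1 and hazard rate at least 1. A quantile coupling that preserves signs places it between the absolute difference of two uniforms and that of two standard exponentials. This gives (1) with the new weights.

The extension covers centered Gaussian effects. It also covers the Dirichlet prior when $Y$ has auxiliary parents, including sensitive ones, in addition to $X$ and $\mathcal C^A$.

### 3.2 An exact identity

For $J\subseteq[m]$, let $\Lambda_J$ be the principal submatrix of $\Lambda$ on $J$. The empty determinant is 1.

**Theorem 3.3 (Determinant identity).** Let $c=-\ln\mu$ and $\Lambda\succeq0$, and evaluate $R$ and $Q$ at a minimizer of $R+Q$. Then

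$$\mathbb E\,e^{K(R+2Q)}=\sum_{J_1,\dots,J_{K-1}\subseteq[m]}\frac{\prod_t\det(2\Lambda_{J_t})}{\prod_an_a!}\ \le\ \det(I+2\Lambda)^{K-1},$$

where $n_a$ counts the sets $J_t$ containing $a$. For $K=2$,

$$\mathbb E\,e^{2R+4Q}=\det(I+2\Lambda).$$

*Proof.* Suppose first that $\Lambda\succ0$.

*Step 1: change of variables.* The optimality conditions give $\sum_a\min_x\nu_{xa}=\langle\pi,\nu\rangle=\langle\pi,\bar c\rangle+2Q$. By (2), this means $e^{K(R+2Q)}=\varphi(\nu)/\varphi(\bar c)$. Changing variables by (3),

$$\mathbb E\,e^{K(R+2Q)}=\sum_S\det(2\iota^\top L\iota)\,\operatorname{vol}(F_S)\int_{\mathcal N_S}\varphi .\tag{9}$$

The volume and the integral factor over contexts. Suppose $|S_a|=j+1$. The corresponding simplex has volume $\sqrt{j+1}/j!$.

The corresponding cone consists of the vectors $\sum_{x\notin S_a}t_x(e_x-\mathbf 1/K)$ with $t_x\ge0$, where $e_x$ is a coordinate vector. Its generators have Gram determinant $(j+1)/K$. On it, the factor of $\varphi$ equals $K^{-1/2}e^{-\sum t_x}$, so the integral is $\sqrt{j+1}/K$. Context $a$ therefore contributes the weight $(j+1)/(K\,j!)$ to (9).

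*Step 2: summing over supports.* For $D\subseteq[K]$ of size $j+1$, let $\omega_D\in\bigwedge^jH$ be a unit volume element of the space of vectors in $H$ supported on $D$. Let $e_D=\bigwedge_{x\in D}e_x$. Contracting $e_D$ with $\mathbf 1$ gives $\pm\sqrt{j+1}\,\omega_D$. So every $\alpha\in\bigwedge^jH$ satisfies

$$\sum_{|D|=j+1}\langle\alpha,\omega_D\rangle^2=\frac1{j+1}\sum_{|D|=j+1}\langle\mathbf 1\wedge\alpha,e_D\rangle^2=\frac K{j+1}\|\alpha\|^2 .$$

Summing a quadratic form over the $\omega_D$ therefore gives $K/(j+1)$ times its trace.

The determinant in (9) equals $\langle\omega,(\bigwedge 2L)\,\omega\rangle$ with $\omega=\omega_{S_1}\wedge\dots\wedge\omega_{S_m}$, each factor lying in its own copy of $H$. It is a quadratic form in each factor.

Fix an orthonormal basis $f_1,\dots,f_{K-1}$ of $H$. One context at a time, we may replace the weighted sum over $\omega_{S_a}$ by a sum over $\bigwedge_{t\in I_a}f_t$, where $I_a\subseteq[K-1]$ has weight $1/|I_a|!$. Put $J_t=\{a:t\in I_a\}$. Since $L=\Lambda\otimes I_H$, the determinant becomes $\prod_t\det(2\Lambda_{J_t})$. This proves the identity.

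*Step 3: remaining claims.* The inequality follows from $\sum_J\det(2\Lambda_J)=\det(I+2\Lambda)$. It is an equality for $K=2$, since then every $n_a\le1$.

For singular $\Lambda$, all minimizers share the same $L^{1/2}z$, and hence the same $Q$ and $R$. As $\epsilon\downarrow0$, limit points of the minimizers for $\Lambda+\epsilon I$ are minimizers for $\Lambda$. Comparison with the greedy policy gives $R+2Q\le2\max_\pi Q(\pi)$, so bounded convergence applies. ∎

For two actions and uniform $p$, take $\Lambda=\lambda m\Gamma$. The moment is then $\prod_i(1+2\lambda\sigma_i^2)$. It does not depend on the eigenvectors of $\Gamma$, although the set of policies is a cube and is not rotation invariant.

Markov's inequality and (1) also give a tail bound for all $K$ and $p$. With probability at least $1-\delta$,

$$\mathrm{Price}(\lambda)\le p_{\max}\Big[\sum_i\ln\Big(1+\frac{2\lambda\gamma_i}{p_{\max}}\Big)+\frac1K\ln\frac1\delta\Big].$$

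### 3.3 Finite budgets

**Theorem 3.4 (One-shot tables).** Fix integers $N_a\ge0$, and let $\bar p=\max_ap_a\frac{N_a+K+1}{N_a+2}$. The algorithm of Section 2.2.4 satisfies

$$\mathbb E\big[\mathrm{Regret}(\hat\pi_\lambda)-\mathrm{Regret}(\hat\pi_0)+\lambda U(\hat\pi_\lambda)\big]\le\sum_i\min(\bar p,\lambda\gamma_i).$$

In particular, exact parity adds at most $(r-1)\bar p$ to the expected regret.

*Proof.* Conditioning on the data shows that the left side is the expectation of $\mathrm{Price}(\lambda)$ computed for the table $\hat\mu$. Under the prior, the counts $s_{xa}$ are independent and uniform on $\{0,\dots,N_a\}$. We may therefore realize them as $\lfloor(N_a+1)e^{-c_{xa}}\rfloor$, with independent standard exponential $c_{xa}$.

Let $V_a=\exp(-\min_xc_{xa})$ and $\Delta_{xa}=c_{xa}-\min_{x'}c_{x'a}$. By memorylessness, $V_a$ is independent of the array $\Delta$. Its distribution function is $v^K$. For $t\ge0$ and $h=(N_a+1)e^{-t}$, define

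$$\psi(t)=\mathbb E\lfloor hV_a\rfloor=\sum_{j\ge1}\big(1-(j/h)^K\big)_+ .$$

This function is continuous and piecewise smooth. Bounding the largest term by $K$ and the others by an integral,

$$-\psi'(t)=\sum_{1\le j<h}K(j/h)^K\le K+\int_0^hK(u/h)^Kdu\le K+N_a+1.$$

Hence

$$p_a\,\mathbb E\Big[\max_{x'}\hat\mu_{x'a}-\hat\mu_{xa}\,\Big|\,\Delta\Big]=p_a\frac{\psi(0)-\psi(\Delta_{xa})}{N_a+2}\le\bar p\,\Delta_{xa}.$$

The least-norm minimizer for $\Phi(c,\lambda\Gamma/\bar p)$ is a function of $\Delta$. Using it as a candidate policy for $\hat\mu$ bounds the expected price by $\bar p\,\mathbb E\,\Phi(c,\lambda\Gamma/\bar p)$. Now apply (5). ∎

### 3.4 Reading the price from the causal graph

We now take $W=\mathcal C^B$, as in the definition of DP given by Subramanian and Ravindran (2024). Link a main context $C$ to an auxiliary context $V$ if $C\to V$, or if they have a common child in $\mathcal C^B$. Let $k$ be the size of a maximum matching in this bipartite graph.

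**Theorem 3.5 (Graphical bounds).** Suppose every context variable has $q$ values. Put $b_2=5^{1/3}$, and $b_q=\sqrt{q^2-q+1}$ for $q\ge3$. Then $r\le q^k$ always, and $r\ge b_q^k$ for almost every choice of the auxiliary CPDs. Both bounds are attained for arbitrarily large $k$. With equally likely main contexts, almost every model therefore satisfies

$$\frac{b_q^k-1}{60\sqrt K\,m}\le\mathbb E\,\mathrm{Price}(\infty)\le\frac{q^k-1}{m}.$$

*Proof.* Since $\mathcal C^A$ is ancestral, $r$ is the rank of $\mathbb P(w\mid a)=\prod_{V\in W}\mathbb P(v\mid\mathbf{pa}_V)$.

*Upper bound.* By König's theorem, some $k$ variables cover all links. Once their values are fixed, each factor depends only on $a$ or only on $w$. The matrix thus splits into $q^k$ blocks of rank at most one. Disjoint edges $C\to V$ attain the bound.

*Reduction to trees.* Minors are polynomials in the CPDs, so it suffices to find one model with rank at least $b_q^k$. Fix a maximum matching, and write $C_V$ for the partner of $V$. If $C_V\to V$, call $V$ *direct* and keep that arrow. For each other matched $V$, choose a common child and keep the arrows into it from $V$ and $C_V$. Let the auxiliary CPDs ignore all other arrows.

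The kept arrows within $W$ form trees directed toward their roots. Each root is direct or unmatched, and every other vertex is matched but not direct. Up to repeated rows, the matrix is a Kronecker product over these trees. It suffices to obtain rank at least $b_q^t$ for a tree with $t$ matched vertices.

*Invertible slices.* For $V$ not direct, let $D$ be its set of proper ancestors in its tree. Let $M_V^y$ be the square matrix of probabilities $\mathbb P(D,V=y\mid(C_{V'})_{V'\in D})$. We claim that all these matrices are invertible for almost every choice of the restricted CPDs.

This is clear at a leaf. Otherwise, let $V_1,\dots,V_n$ be the parents of $V$ in the tree, and let $E$ be the event that $V_j=C_{V_j}$ for all $j$. Choose the CPD of $V$ so that $V=y$ exactly on $E$. Then $M_V^y$ is block diagonal, with blocks $\bigotimes_jM_{V_j}^{y_j}$. By induction, its determinant is a nonzero polynomial, which proves the claim.

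A tree with an unmatched root consequently has rank at least $q^t\ge b_q^t$.

*Direct roots.* Let the root $V$ be direct, with parents $V_1,\dots,V_n$ in the tree. Set $V=C_V$ on $E$, and $V=0$ otherwise. Group the rows by the value of $C_V$ and the columns by the value of $V$. Add every other column group to group 0.

Column group $y\ne0$ vanishes outside row group $y$. There it is an invertible block diagonal matrix of order $q^{t-1}$, as above. Block $(0,0)$ contains $\bigotimes_jM_{V_j}^0$, which has order $q^{t-1-n}$. So the rank is at least

$$(q-1)q^{t-1}+q^{t-1-n}=q^{t-1-n}G(n),\qquad G(n)=1+(q-1)q^n .$$

It remains to check that $G(n)\ge b_q^{n+1}$. The ratio $G(n+1)/G(n)=q-(q-1)/G(n)$ increases with $n$.

- For $q=2$, the values $2,3,5$ satisfy the inequality, and the next ratio is $9/5>b_2$.
- For $q\ge3$, $G(0)=q$ and $G(1)=b_q^2$ satisfy it, and the next ratio exceeds $q-1/q>b_q$.

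*Sharpness.* Give an auxiliary variable $V$ as parents $n+1$ main contexts and $n$ parentless auxiliary contexts. Then $k=n+1$. Summing over the value of $V$ gives a column that is constant in $a$. So the column space is spanned by $\mathbf 1$ and the $(q-1)q^n$ columns with $V\ne0$, and $r\le G(n)$.

Take $n=2$ if $q=2$, and $n=1$ otherwise. Disjoint copies add their matching numbers and multiply their ranks, so they attain $b_q^k$. The bound on the price follows from Theorem 3.1. ∎

## 4 Discussion and conclusion

Under the agent's prior, the cost of demographic parity is set by how many canonical correlations must be cancelled. When contexts are numerous and comparably likely, and the rank is small, parity is nearly free, whereas a fixed policy loses a constant. When all auxiliary contexts are sensitive, a matching in the causal graph bounds this cost before any data are collected.

The results have three limits. The two sides of Theorem 3.1 match only when the context probabilities are comparable. The context distribution is assumed known. The prior is independent across contexts, so it does not describe a systematic group effect shared by many of them. Extending the tradeoff to graphs in which the main contexts reach the reward only through auxiliary variables remains open.
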